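# A SHORT PROOF OF THE ASYMPTOTIC PROPERTIES OF THE UNCONDITIONAL NPMLE FROM RIGHT CENSORED PREVALENT COHORT DATA

Claude

*Autonomous unpublished manuscript*

When incidence is stationary, a prevalent cohort study yields length-biased, informatively censored lifetimes. Asgharian and Wolfson [*Ann. Statist.* **33** (2005) 2109–2131] derived the uniform strong consistency, weak convergence and asymptotic efficiency of the NPMLE of the length-biased distribution, on intervals over which censoring is light. We give a short proof of all three results. It rests on one deterministic inequality, obtained by a sign argument, which bounds the error of the NPMLE by the errors of two empirical subdistribution functions. The restriction to light censoring disappears, the conclusions hold on the whole support, and an exponential bound holds for every sample size. We also correct one coefficient in the published limiting process.

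*Key words and phrases.* Prevalent cohort, length-biased sampling, informative censoring, NPMLE, maximum principle, weak convergence, asymptotic efficiency.

## 1. Introduction

A prevalent cohort study recruits subjects who already have a disease and follows them until failure or censoring. If onsets occur at a constant rate, the sampled lifetimes have a length-biased distribution $G$, from which the survival function of incident cases can be recovered [2]. A subject's lifetime and censoring time both include the time from onset to recruitment. Censoring is therefore informative, and the nonparametric maximum likelihood estimator (NPMLE) $\widehat G$ is defined only implicitly.

Vardi [11] introduced this estimator, and Vardi and Zhang [12] found its limiting behavior under multiplicative censoring. They wrote the score equation as a linear equation for $\widehat G-G$ with a random operator, bounded the inverse of that operator, and passed to the limit. Their bound is $2/p^2$, where $p$ is the proportion of uncensored observations ([12], Lemma 3; see [1], Section 2). Asgharian and Wolfson [3] carried this program over to randomly censored residual lifetimes. Later work includes strong approximations [1] and related full-likelihood estimators [8].

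The proof in [3] derives its linear equation by a long calculation, inverts the operator by perturbation, and handles empirical processes with random sample sizes. For the convergence of the operators, the final passage to the limit and efficiency, it refers to the arguments of [12]. The perturbation step confines the results to intervals $[0,t]$ with $t$ in a set $\mathcal J$ determined by the censoring distribution.

We keep the plan of Vardi and Zhang and simplify each step. The linear equation takes a few lines, because the law of the data is linear in $G$. The operator is controlled by a maximum principle valid for any amount of censoring. Weak convergence then follows from Donsker's theorem and the continuous mapping theorem. No result of [3] or [12] is used.

The use of linearity to get an exact identity for an NPMLE is in the spirit of van der Laan [9]. Sign arguments for self-consistency equations are known from double censoring; see Gu and Zhang [6]. The contribution here is the inequality in Lemma 2(a), which appears to be new, and the short route that it permits.

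Theorems 1, 2 and 3 below, restricted to $[0,t]$, give the theorems with the same numbers in [3], subject to two amendments of the printed Theorem 2. First, its operator involves values of its argument beyond $t$, so it must be inverted on the whole support before restricting to $[0,t]$. Second, the last term of its process $V$ carries an extra factor $p$. The Appendix explains both points.

Section 2 describes the model and the likelihood, and Section 3 gives the master equation. Consistency, weak convergence and efficiency are proved in Sections 4, 5 and 6. Section 7 treats two related sampling schemes, and Section 8 concludes.

## 2. Preliminaries and the likelihood

### 2.1. Preliminaries

Let the lifetime $X>0$ of a recruited subject have distribution function $G$. As in [3], suppose that $\tau=\inf\{t:G(t)=1\}$ is finite. Under stationarity the current age $A$ is uniform on $(0,X)$ given $X$, and the residual lifetime is $R=X-A$. The residual censoring time $C\ge0$ is independent of $(A,R)$ and has distribution function $F_C$. We observe $k$ independent copies of
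$$O=(A,\ R\wedge C,\ \delta),\qquad \delta=1\{R\le C\},$$
and put $T=A+R\wedge C$.

Our only further assumption is $F_C(0)<1$, which is equivalent to $p=P(\delta=1)>0$. (The set $\mathcal J$ of [3] is empty unless $F_C(0)<1/2$.) Define
$$\alpha(t)=\frac1t\int_0^t(1-F_C(y))\,dy,\qquad c(t)=\int_0^tF_C(y)\,dy=t(1-\alpha(t)),\qquad \gamma(t)=\frac2{\alpha(t)}-1 .$$
Then $0<\alpha\le1$, $\alpha$ is nonincreasing, and $t\alpha(t)$ is nondecreasing.

Let $D=D_0[0,\tau]$ be the Banach space of cadlag functions vanishing at $0$, with the supremum norm $\|\cdot\|$. Its subspace $BV$ of functions of bounded variation contains the step functions and is therefore dense. Weak convergence, written $\Rightarrow$, refers to this norm and to tight Borel limits, with outer probabilities where needed [10].

If $u\in BV$ and $\varphi$ is monotone on $(a,b]$ with $0\le\varphi\le M$, then
$$\Bigl|\int_{(a,b]}\varphi\,du\Bigr|\le2M\|u\|.\tag{2.1}$$
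Indeed, $\varphi=\int_0^M1\{\varphi>r\}\,dr$, and each set $\{\varphi>r\}$ is an interval. If $a=0$ and $\varphi$ is nonincreasing, these intervals start at $0$, and the factor $2$ may be dropped.

For $u\in BV$, define
$$e_u(y)=\int_{(y,\tau]}\frac{du(x)}x,\qquad 0<y\le\tau .$$
This function is right continuous and Lebesgue integrable, $e_u(\tau)=0$, and by (2.1),
$$|e_u(y)|\le 2\|u\|/y.\tag{2.2}$$
In particular, $f=e_G$ is the residual lifetime density. It is positive on $(0,\tau)$.

Given $X=x$, the event $\{\delta=1\}$ has probability $\alpha(x)$, and the event $\{T\le s,\delta=0\}=\{A+C\le s,\ A+C<x\}$ has probability $c(x\wedge s)/x$. The subdistribution functions $H_j(s)=P(T\le s,\delta=j)$ therefore satisfy $H_j=\Pi_jG$, where
$$\Pi_1u(s)=\int_{(0,s]}\alpha\,du,\qquad \Pi_0u(s)=\int_{(0,\tau]}\frac{c(x\wedge s)}x\,du(x)=\int_0^sF_C(y)e_u(y)\,dy .$$
Adding the two operators gives
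$$\Pi_1u+\Pi_0u=u+c\,e_u\qquad\text{on }(0,\tau].\tag{2.3}$$
By (2.1)–(2.3), $\|\Pi_1u\|\le\|u\|$ and $\|\Pi_0u\|\le4\|u\|$. Both operators thus extend to $D$, and $\Pi_0u$ is a continuous function for every $u\in D$.

### 2.2. The likelihood

The NPMLE $\widehat G$ maximizes
$$\prod_{i=1}^kG'(\{T_i\})^{\delta_i}\Bigl(\int_{[T_i,\infty)}x^{-1}\,dG'(x)\Bigr)^{1-\delta_i}\tag{2.4}$$
over distributions $G'$ on $(0,\infty)$. No factor decreases if mass lying off the observations is moved to the nearest $T_i$ on its left, or to $\min T_i$ if there is none. By compactness of the simplex, the maximum is attained, and it is positive. Moving mass from beyond $\max T_i$ strictly increases a factor, so every maximizer is concentrated on $(0,\tau]$.

We take any maximizer and write
$$\hat f=e_{\widehat G},\qquad \widehat H_j(s)=\frac1k\sum_{i=1}^k1\{T_i\le s,\ \delta_i=j\}.$$

## 3. Asymptotics: the master equation

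Let $\mathcal H$ be the set of nonnegative, nonincreasing, right continuous functions on $(0,\tau]$. For $h\in\mathcal H$, put
$$\kappa_h(s,y)=1-\frac{h(s)}{h(y-)}\qquad\text{if }0<y\le s\text{ and }h(y-)>0,$$
and put $\kappa_h(s,y)=0$ otherwise. Define
$$K_hz(s)=\int_{(0,\tau]}\kappa_h(s,y)\,dz(y),\qquad \mathcal F_h=\Pi_1+K_h\Pi_0,\qquad \mathcal F=\mathcal F_f .$$
The kernel is a subdistribution function in $s$, so $K_h$ maps $BV$ into $BV$. It is nonincreasing in $y$, so $\|K_hz\|\le\|z\|$. Hence both operators extend to $D$, with $\|K_h\|\le1$ and $\|\mathcal F_h\|\le5$.

**LEMMA 1 (Master equation).** *We have*
$$\mathcal F_{\hat f}(\widehat G-G)=(\widehat H_1-H_1)+K_{\hat f}(\widehat H_0-H_0).\tag{3.1}$$

PROOF. Fix $s$, and insert $dG'=(1+\varepsilon\{1_{(0,s]}-\widehat G(s)\})\,d\widehat G$ in (2.4). The $i$th factor is multiplied by
$$1+\varepsilon\bigl\{\delta_i1\{T_i\le s\}+(1-\delta_i)\kappa_{\hat f}(s,T_i)-\widehat G(s)\bigr\}.$$
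The derivative of the product vanishes at $\varepsilon=0$, which gives the score equation
$$\widehat G=\widehat H_1+K_{\hat f}\widehat H_0 .$$

Next, let $G'$ be any distribution on $(0,\tau]$ and let $h=e_{G'}$. Then
$$K_h\Pi_0G'(s)=\int_0^sF_C(y)\{h(y)-h(s)\}\,dy=\Pi_0G'(s)-c(s)h(s),$$
so by (2.3),
$$\mathcal F_hG'=G'.\tag{3.2}$$
Thus $\mathcal F_{\hat f}\widehat G=\widehat H_1+K_{\hat f}\widehat H_0$. Subtract $\mathcal F_{\hat f}G=H_1+K_{\hat f}H_0$. □

## 4. Uniform consistency of $\widehat G$

The next lemma is the main step. Its bound does not depend on $h$, so it applies to $\hat f$ before anything is known about $\widehat G$.

**LEMMA 2.** *Let $h\in\mathcal H$.*

(a) *For all $u\in D$ and $0<t\le\tau$,*
$$|u(t)|\le\gamma(t)\,\|\mathcal F_hu\|.\tag{4.1}$$

(b) *$\mathcal F_h$ is invertible on $D$, and $\|\mathcal F_h^{-1}\|\le\gamma(\tau)$.*

PROOF. (a) By density we may assume that $u\in BV$. We may also assume that $\inf h>0$. Indeed,
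$$|\kappa_{h+\varepsilon}(s,y)-\kappa_h(s,y)|\le1\{h(y-)>0\}\frac{\varepsilon}{h(y-)+\varepsilon},$$
so $\|\mathcal F_{h+\varepsilon}u-\mathcal F_hu\|\to0$ as $\varepsilon\downarrow0$, by dominated convergence.

Write $v=\mathcal F_hu$ and $e=e_u$, and introduce the continuous function
$$Q(s)=\int_0^s\frac{F_C(y)e(y)}{h(y)}\,dy .$$
We have $K_h\Pi_0u(s)=\int_0^s\{h(y)-h(s)\}\,dQ(y)$. This equals $\Pi_0u(s)-h(s)Q(s)$. By Fubini's theorem it also equals $\int_{(0,s]}Q\,d(-h)$. Using (2.3) with the first expression, we obtain the two identities
$$u=v+hQ-c\,e,\tag{4.2}$$
$$dv=\alpha\,du+Q\,d(-h).\tag{4.3}$$

Fix $t$. Replacing $u$ by $-u$ if necessary, assume that either $Q(t)>0$, or $Q(t)=0$ and $e(t)\ge0$. Let
$$a=\max\{s\in[0,t]:Q(s)=0\},\qquad b=\min\{s\in[t,\tau]:e(s)\le0\}.$$
These exist because $Q(0)=0$, $e(\tau)=0$ and $e$ is right continuous. We have $Q\ge0$ on $[a,t]$, and $Q$ is nondecreasing on $[t,b]$. Since $d(-h)$ is a positive measure, (4.3) gives
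$$du\le\frac{dv}\alpha\qquad\text{as measures on }(a,b].\tag{4.4}$$

*Upper bound.* We first show that $u(a)\le v(a)$. If $a=0$, both sides vanish. If $a>0$, it suffices by (4.2) to check that $e(a)\ge0$. For $a=t$ this was assumed. For $a<t$ it follows from the right continuity of $e$, because $Q(a)=0$ and $Q>0$ on $(a,t]$. Now (4.4) and (2.1) yield
$$u(t)\le v(a)+\int_{(a,t]}\frac{dv}\alpha=v(t)+\int_{(a,t]}\Bigl(\frac1\alpha-1\Bigr)dv\le\|v\|+2\Bigl(\frac1{\alpha(t)}-1\Bigr)\|v\|=\gamma(t)\|v\|.$$

*Lower bound.* Since $x\alpha(x)$ is nondecreasing, (4.4) and (2.1) also yield
$$e(t)\le e(t)-e(b)=\int_{(t,b]}\frac{du(x)}x\le\int_{(t,b]}\frac{dv(x)}{x\alpha(x)}\le\frac{2\|v\|}{t\alpha(t)}.$$
As $Q(t)\ge0$, it follows from (4.2) that
$$u(t)\ge v(t)-c(t)e(t)\ge-\|v\|-2\Bigl(\frac1{\alpha(t)}-1\Bigr)\|v\|=-\gamma(t)\|v\|.$$

(b) We use the method of continuity (cf. [5], Theorem 5.2). For $0\le\theta\le1$, replace $F_C$ by a distribution function equal to $\theta F_C$ on $[0,\tau]$. This changes $\mathcal F_h$ into $L_\theta=(1-\theta)I+\theta\mathcal F_h$, and $\alpha$ into $1-\theta+\theta\alpha\ge\alpha$. By (a), $\|u\|\le\gamma(\tau)\|L_\theta u\|$ for every $\theta$.

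Since $\|L_{\theta'}-L_\theta\|\le6|\theta'-\theta|$, invertibility of $L_\theta$ implies that of $L_{\theta'}$ whenever $|\theta'-\theta|<1/(6\gamma(\tau))$. Finitely many such steps lead from $L_0=I$ to $L_1=\mathcal F_h$. □

**THEOREM 1.** *For every sample and every $0<t\le\tau$,*
$$\sup_{s\le t}|\widehat G(s)-G(s)|\le\gamma(t)\bigl(\|\widehat H_1-H_1\|+\|\widehat H_0-H_0\|\bigr).\tag{4.5}$$
*Consequently,*
$$\|\widehat G-G\|=O\Bigl(\sqrt{\frac{\log\log k}k}\Bigr)\qquad a.s.$$

PROOF. Apply (4.1) to (3.1), recalling that $\|K_{\hat f}\|\le1$ and that $\gamma$ is nondecreasing. This proves (4.5).

On $[0,\tau]$, $\widehat H_j$ is the empirical distribution function of the variable equal to $T$ if $\delta=j$ and to $\tau+1$ otherwise. The uniform error of an empirical distribution function is almost surely $O(\sqrt{\log\log k/k})$, by the law of the iterated logarithm [4]. □

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [7] gives $P(\sqrt k\|\widehat H_j-H_j\|>x)\le2e^{-2x^2}$. Combining it with (4.5) gives a finite-sample bound.

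**COROLLARY 1.** *The NPMLE is uniformly strongly consistent on $[0,\tau]$, and for all $k\ge1$, $x>0$ and $0<t\le\tau$,*
$$P\Bigl(\sqrt k\sup_{s\le t}|\widehat G(s)-G(s)|>2\gamma(t)x\Bigr)\le4e^{-2x^2}.$$

## 5. Weak convergence of $\sqrt k(\widehat G-G)$

For a distribution function $G'$ on $(0,\tau]$ and $z=(z_1,z_0)\in D^2$, define
$$\Phi(G',z)=\mathcal F_h^{-1}(z_1+K_hz_0),\qquad h=e_{G'}.$$
With $W_k=\sqrt k(\widehat H_1-H_1,\ \widehat H_0-H_0)$, the master equation reads
$$\sqrt k(\widehat G-G)=\Phi(\widehat G,W_k).\tag{5.1}$$

**LEMMA 3.** *If $z_0$ is a continuous function, then $\Phi$ is continuous at $(G,z)$ for the supremum norms.*

PROOF. Let $(G_n,z^n)\to(G,z)$ and put $h_n=e_{G_n}$. By (2.2), $h_n\to f$ uniformly away from $0$. For $0<y<\tau$ we have $f(y-)>0$, and hence
$$K_{h_n}1_{[y,\tau]}=\kappa_{h_n}(\cdot,y)\to\kappa_f(\cdot,y)=K_f1_{[y,\tau]}\qquad\text{in }D.$$
Linear combinations of these indicators approximate any continuous $w\in D$ uniformly, and all the operators have norm at most $1$. Therefore $K_{h_n}w\to K_fw$ for every such $w$.

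Now take $u=\Phi(G,z)$ and $w=z_0-\Pi_0u$. Then $w$ is continuous and $z_1-\Pi_1u=-K_fw$, so
$$\mathcal F_{h_n}\{\Phi(G_n,z^n)-u\}=(z_1^n-z_1)+K_{h_n}(z_0^n-z_0)+(K_{h_n}-K_f)w\to0 .$$
By Lemma 2, $\Phi(G_n,z^n)\to u$. □

Donsker's theorem, applied to the real variable $T+\tau\delta$, shows that $W_k\Rightarrow W=(W_1,W_0)$ in $D^2$. The limit is centered Gaussian, with
$$E\,W_i(s)W_j(t)=1\{i=j\}H_i(s\wedge t)-H_i(s)H_j(t),\qquad i,j\in\{0,1\}.\tag{5.2}$$
The component $W_0$ has continuous paths, because $H_0$ is continuous.

**THEOREM 2.** *In $D_0[0,\tau]$, and hence in $D_0[0,t]$ for every $t\le\tau$,*
$$\sqrt k(\widehat G-G)\Rightarrow U=\mathcal F^{-1}(V),\qquad V=W_1+K_fW_0 ,$$
*and $U$ is a centered Gaussian process.*

*If $G$ is continuous and $p<1$, put $G_*=H_1/p$ and $F_*=H_0/(1-p)$. Then $V$ may be represented, for $0<s<\tau$, as*
$$\begin{aligned}V(s)={}&p^{1/2}B_1(G_*(s))+(1-p)^{1/2}f(s)\int_{(0,s]}B_2(F_*(y))\,d\frac1{f(y)}\\&+\Bigl(\frac p{1-p}\Bigr)^{1/2}(G_*(s)-G(s))\,Z,\end{aligned}\tag{5.3}$$
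*where the Brownian bridges $B_1,B_2$ and the standard normal variable $Z$ are independent.*

PROOF. By Theorem 1 and Slutsky's lemma, $(\widehat G,W_k)\Rightarrow(G,W)$. By (5.1), Lemma 3 and the continuous mapping theorem ([10], Theorem 1.3.6),
$$\sqrt k(\widehat G-G)\Rightarrow\Phi(G,W)=\mathcal F^{-1}(V).$$
The limit is a bounded linear image of $W$, so it is centered Gaussian.

To obtain (5.3), note that the pair
$$W_1=\sqrt p\,B_1(G_*)+\sqrt{p(1-p)}\,G_*Z,\qquad W_0=\sqrt{1-p}\,B_2(F_*)-\sqrt{p(1-p)}\,F_*Z$$
has covariance (5.2). When $f$ is continuous, Fubini's theorem gives $K_fz(s)=f(s)\int_{(0,s]}z\,d(1/f)$ for $z\in BV$, and the formula extends to $D$ by density. Finally, (3.2) says that $pG_*+(1-p)K_fF_*=G$. The coefficient of $Z$ in $V$ is therefore
$$\sqrt{p(1-p)}\,(G_*-K_fF_*)=\Bigl(\frac p{1-p}\Bigr)^{1/2}(G_*-G).\qquad\square$$

## 6. Asymptotic efficiency of $\widehat G$

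For a bounded measurable $\varphi$ with $\int\varphi\,dG=0$, and for large $k$, let $dG_{k,\varphi}=(1+k^{-1/2}\varphi)\,dG$. The censoring distribution is held fixed. Call a sequence of estimators $\widetilde G_k$ *regular* at $G$ if, for every such $\varphi$,
$$\sqrt k(\widetilde G_k-G_{k,\varphi})\Rightarrow\widetilde U\quad\text{in }D\text{ under }G_{k,\varphi},$$
with a limit law that does not depend on $\varphi$. This asks less than [3], where all Hellinger differentiable sequences are used and the finite-dimensional limit laws must also be continuous in $G$.

We use the general convolution theorem ([10], Theorem 3.11.2), which states the following. Let the experiments $(P_{k,\ell}:\ell\in S)$, indexed by a linear subspace $S$ of a Hilbert space, be locally asymptotically normal. Let parameters $\vartheta_k(\ell)$ in a Banach space satisfy $\sqrt k\{\vartheta_k(\ell)-\vartheta_k(0)\}\to\dot\vartheta\ell$, with $\dot\vartheta$ bounded and linear. Suppose that, for estimators $\widetilde\vartheta_k$, the sequence $\sqrt k\{\widetilde\vartheta_k-\vartheta_k(\ell)\}$ has the same tight limit law under $P_{k,\ell}$ for every $\ell$. Then this is the law of a sum $N+N'$ of independent tight elements, where $\lambda(N)$ is centered normal with variance $\|\lambda\circ\dot\vartheta\|^2$ for every bounded linear functional $\lambda$.

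**THEOREM 3.** *The NPMLE is regular. If $\widetilde G_k$ is any regular sequence, with limit $\widetilde U$, then there is a random element $\Xi$ of $D$ such that*
$$\mathcal L(\widetilde U)=\mathcal L(U)*\mathcal L(\Xi).$$

PROOF. The empirical process of $T+\tau\delta$ can be written as a uniform empirical process composed with the distribution function of $T+\tau\delta$. Under $G_{k,\varphi}$, that distribution function converges uniformly to the one under $G$. Hence $W_k$, now centered under $G_{k,\varphi}$, still converges to $W$. Apply (4.5) and (5.1) with $G_{k,\varphi}$ in place of $G$. The first gives $\widehat G\to G$ in probability, and the second, with Lemma 3, gives $\sqrt k(\widehat G-G_{k,\varphi})\Rightarrow U$. So $\widehat G$ is regular.

The likelihood ratio of one observation under $G_{k,\varphi}$ relative to $G$ is $1+k^{-1/2}\ell_\varphi$, where $\ell_\varphi=E\{\varphi(X)\mid O\}$ is bounded and has mean zero. Expanding the logarithm, the log-likelihood ratio of the sample is
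$$k^{-1/2}\sum_{i=1}^k\ell_\varphi(O_i)-\tfrac12E\ell_\varphi^2+o_P(1).$$
This is local asymptotic normality, with $S=\{\ell_\varphi\}\subset L_2(P)$.

Given a censored observation, $X$ has law proportional to $x^{-1}1\{x>T\}\,dG(x)$. Moreover, $f(T)=f(T-)$ almost surely on $\{\delta=0\}$, since $H_0$ is continuous. Thus
$$\psi_s:=\delta1\{T\le s\}+(1-\delta)\kappa_f(s,T)=P(X\le s\mid O)\qquad\text{a.s.},$$
and so $\psi_s-G(s)\in S$.

Keep $\mathcal F$ and $\psi_s$ fixed at the true $G$, and regard $\mathcal F\widetilde G_k$ as an estimator of $\vartheta_k(\ell_\varphi)=\mathcal FG_{k,\varphi}$. By the definition of $\mathcal F$, the value $\mathcal FG'(s)$ is the mean of $\psi_s$ under $G'$. Therefore
$$\sqrt k\,(\mathcal FG_{k,\varphi}-\mathcal FG)(s)=E\{(\psi_s-G(s))\,\ell_\varphi\},$$
which defines a bounded linear map $\dot\vartheta:S\to D$. The convolution theorem gives $\mathcal F\widetilde U\overset d=N+N'$.

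Take $\lambda$ to be a linear combination of evaluations. Since $\psi_s-G(s)\in S$, we find that $N$ is centered Gaussian with covariance $\operatorname{Cov}(\psi_s,\psi_t)$. The same is true of $V$, which is the limit of the process
$$\sqrt k\{(\widehat H_1-H_1)+K_f(\widehat H_0-H_0)\}(s)=k^{-1/2}\sum_{i=1}^k\{\psi_s(O_i)-G(s)\}.$$
Tight laws on $D$ are determined by their finite-dimensional distributions, so $N\overset d=V$. Apply $\mathcal F^{-1}$ and put $\Xi=\mathcal F^{-1}N'$. □

## 7. The other sampling schemes

Lemmas 1–3 and inequality (4.5) are deterministic. They therefore apply when the numbers $m\ge1$ and $n=k-m$ of uncensored and censored observations are fixed. Let $G_m$ and $F_n$ denote the empirical distribution functions of the two groups.

*Conditioning on the number of failures.* The groups are independent samples from $G_*$ and $F_*$. If $0<p<1$ and $\sqrt k(m/k-p)\to0$, then
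$$W_k\Rightarrow\bigl(\sqrt p\,B_1(G_*),\ \sqrt{1-p}\,B_2(F_*)\bigr).$$
The proof of Theorem 2 applies, and the term in $Z$ disappears from (5.3).

*Multiplicative censoring.* Take $F_C=n/k$ on $[0,\tau]$, so that $\alpha=m/k$. With $F(s)=\int_0^sf(y)\,dy$, inequality (4.5) becomes
$$\|\widehat G-G\|\le\Bigl(\frac{2k}m-1\Bigr)\Bigl(\frac mk\|G_m-G\|+\frac nk\|F_n-F\|\Bigr).$$
For bounded support, the constant $2/p^2$ of [12] is thus replaced by $2/p-1$.

## 8. Concluding remarks

Consistency, weak convergence and efficiency all follow from (4.1). The proof of that inequality uses the monotonicity of $h$, $\alpha(t)$ and $t\alpha(t)$, and none of these depends on censoring being light. In particular, the results cover a study of fixed duration shorter than $\tau$, in which $F_C$ reaches $1$ inside the support of $G$. Continuity of $G$ is used only to put the limit in the explicit form given in [3].

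## APPENDIX

This appendix compares Theorem 2 with its printed counterpart in [3]. It is not needed for the proofs above.

*The operator.* Let $G$ be continuous, and extend $u\in BV$ beyond $\tau$ by the constant $u(\tau)$. For $u=\widehat G-G$ this constant is zero. Then
$$\int_0^ye_u(x)\,dx=u(y)+ye_u(y)=y\int_y^\infty\frac{u(x)}{x^2}\,dx .$$
Integrating by parts in $K_f\Pi_0u$ gives, for $0<s<\tau$,
$$\mathcal Fu(s)=\int_{(0,s]}\alpha\,du+\int_{(0,s]}y\Bigl(\int_y^\infty\frac{u(x)}{x^2}\,dx\Bigr)\,d\Bigl[\Bigl(\frac{f(s)}{f(y)}-1\Bigr)F_C(y)\Bigr].$$
In the notation of [3], $\alpha=pg_*/g$ and $F_C=(1-p)f_*/f$. Hence this is the operator $\mathcal G_1+\mathcal G_2$ of (5.1)–(5.3) there. Its inner integral involves $u$ on the whole support, which is why the inverse is taken on $D_0[0,\tau]$.

*The coefficient of $Z$.* The printed coefficient is $p\{p/(1-p)\}^{1/2}(G_*-G)$. The extra factor $p$ arises at equation (A.1) of [3], where the term $\hat p(G_*-G)$ of the preceding displays is replaced by $p(G_*-G)$. Here $\hat p$ is the observed proportion of failures. The omitted contribution $\sqrt k(\hat p-p)(G_*-G)$ is not negligible.

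Restoring it changes the multiplier of $\sqrt k(\hat p-p)(G_*-G)$ from $p/(1-p)$ to $1/(1-p)$, in agreement with (5.3) above. The two formulas coincide when $G_*=G$, as under multiplicative censoring. Otherwise the printed formula understates the variance of $V$.
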